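\documentclass[12pt]{article}

\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[a4paper, total={7in, 9.5in}]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\mathrm{ME}}
\newcommand{\ER}{\mathrm{ER}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\pre}{\preccurlyeq}

\title{\textbf{Markov dependence can hide communities\\ for $\log n$ relaxation times}}
\author{Claude}
\date{Autonomous unpublished manuscript}

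\begin{document}
\maketitle

\begin{abstract}
It is customary to count $T$ steps of a Markov chain with spectral gap $1-\alpha$ as about $(1-\alpha)T$ independent observations. We show that for network-valued processes this count can be wrong by an unbounded factor, whatever estimator is used. We consider stationary Markov chains on $n$-vertex graphs, with unknown dynamics, whose layers follow a two-community stochastic block model below the Kesten--Stigum threshold. If the edges evolve as independent lazy chains, the communities can be estimated consistently as soon as $(1-\alpha)T\to\infty$. We construct reversible chains with exactly the same layer distribution, and at least the same gap, under which no estimator beats random guessing while $(1-\alpha)T\le c\log n$. A spectral estimator is consistent under every chain with this gap once $(1-\alpha)T\ge C\log n$. The two bounds match in order at every subcritical signal-to-noise ratio when the degrees grow polynomially, and also in a range of bounded-degree models. At every density, a bounded number of relaxation times is insufficient. We draw consequences for the concentration of aggregated adjacency matrices and for changepoint estimation.
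\end{abstract}

\section{Introduction}\label{sec:intro}

A major reason for observing a network repeatedly is that structure too faint to be seen in one layer may become visible in many. Successive layers are usually correlated, so one needs to know how much of this benefit survives dependence.

\citet{chatterjee2022} studied this question for the \emph{lazy} inhomogeneous Erd\H{o}s--R\'enyi process. There, at each step, every vertex pair independently keeps its state with probability $\alpha$ and is resampled otherwise. They bounded the deviation of the aggregated adjacency matrix by $C(\alpha)\sqrt{Td_{\max}\log n}$, deduced guarantees for community and changepoint estimation, and pointed to more complex correlation structures as the larger goal.

The lazy process has spectral gap $1-\alpha$, and a spectral gap is the standard assumption when the dynamics are not specified. It guarantees that the time average of any fixed statistic has at most the variance of an average of $(1-\alpha)T/2$ independent copies. We ask whether it also guarantees the statistical power of that many independent layers.

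\begin{definition}[Markov SBM process]\label{def:model}
For $z\in\{\pm1\}^n$ and a vertex pair $e=\{u,v\}$, write $z_e=z(u)z(v)$. The stochastic block model (SBM) $\pi_z$ is the law of the graph on $[n]$ that contains each pair $e$ independently with probability $p(1+\theta z_e)$. For $\alpha\in(0,1)$, let $\cK(z,\alpha)$ be the set of Markov kernels $K$ on graphs that have stationary law $\pi_z$ and satisfy
\[
\|Kf\|_{L^2(\pi_z)}\le\alpha\|f\|_{L^2(\pi_z)}\quad\text{whenever }\E_{\pi_z}f=0 .
\]
A \emph{Markov SBM process} is a stationary chain $(A^{(1)},\dots,A^{(T)})$ with kernel in $\cK(z,\alpha)$.
\end{definition}

We identify graphs with their adjacency matrices. The eigenvalues of the lazy SBM process are powers of $\alpha$, so its kernel belongs to $\cK(z,\alpha)$. The degree parameter and the signal-to-noise ratio of one layer are
\[
d:=np,\qquad s:=\frac{n\theta^2p}{1-p}.
\]
The Kesten--Stigum threshold is $s=1$. Above it, a single layer already allows one to beat random guessing. Below it, several layers are needed. Our main result says how many.

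\begin{theorem}\label{thm:sketch}
Fix $s\in(0,1)$ and $\gamma,\alpha_0>0$, and suppose that $n^\gamma\le d\le n/2$ and $\alpha_0\le\alpha<1$. There are constants $c,C>0$ such that the following hold as $n\to\infty$, in the worst case over Markov SBM processes.
\begin{itemize}
\item If $(1-\alpha)T\le c\log n$, every estimator misclassifies a fraction $1/2-o(1)$ of the vertices.
\item If $(1-\alpha)T\ge C\log n$, a spectral estimator misclassifies a fraction $o(1)$.
\end{itemize}
For the lazy SBM process, a fraction $o(1)$ is attainable as soon as $(1-\alpha)T\to\infty$.
\end{theorem}

Theorem~\ref{thm:main} gives the formal statement and also covers sparse networks.

\begin{remark}
For fixed $\alpha$, the number of layers needed to beat random guessing jumps from $1$ to order $\log n$ as $s$ decreases through $1$. With $s=0.99$, two independent layers suffice. With $s=0.99$ and $\alpha=0.01$, no bounded number of layers suffices, although no function of one layer has correlation above $0.01$ with any function of the next.
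\end{remark}

\begin{remark}
The lower bound comes from hiding $z$ among samples from its own posterior. Attach to the current graph $M$ such samples, which we call \emph{decoys}. At each step, keep each decoy with probability $\rho$. Then redraw the graph and the discarded decoys, conditionally on $z$ and the kept decoys. This preserves $\pi_z$ exactly. About $M\rho^{T}$ decoys survive the whole observation period, and given all the data they are exchangeable with $z$.

Two things remain to be shown. First, the chain keeps a spectral gap even when $M$ is a power of $n$. This rests on a covariance bound for the posterior that holds for all $s<1$. Second, the decoys can be encoded in the graph itself, so that the \emph{observed} sequence is Markov.
\end{remark}

\subsection{Related works}

The single-layer threshold is due to \citet{mossel2015,mossel2018} and \citet{massoulie2014} for bounded degrees. For growing degrees see \citet{deshpande2017} and \citet{banerjee2018}. \citet{avrachenkov2020} found recovery thresholds when the vertex pairs follow independent Markov chains. \citet{ghasemian2016} and \citet{barucca2018} studied detectability with moving communities, the latter with persistent links as well. In all these dynamic models, distinct pairs evolve independently given the labels. Theorem~\ref{thm:sketch} shows that independence of the pairs within each layer, together with a spectral gap, cannot replace that assumption.

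For general chains with a gap, the matrix inequalities of \citet{garg2018} and \citet{neeman2024} give upper bounds that contain a factor $\log n$. \citet{vanwerde2023} removed this factor from the leading term under the stronger assumption of $\psi$-mixing, and asked about extensions to a spectral gap. These results concern a particular statistic and give no lower bound for arbitrary estimators. Minimax lower bounds in terms of the mixing time are known for regression with Markov data \citep{nagaraj2020}. Closest in spirit to our result is that of \citet{moitra2016}, who showed that a monotone adversary can shift the single-layer threshold. Their adversary changes the law of the graph, whereas ours must preserve the law of every layer.

Several of our tools are borrowed. The exchangeability of the truth with posterior samples is the Nishimori identity. The link between two-block Gibbs samplers and maximal correlation is due to \citet{liu1994}. We use Grothendieck--Pietsch factorization to discard a small exceptional set, as \citet{le2017} did for adjacency matrices. Lemma~\ref{lem:post} uses Talagrand's cavity method and is related to the central limit theorems for overlaps of \citet{guerra2002} and \citet{camilli2023}. For bounded degrees we use the coupling of \citet{edwards1988} and the standard random walk on subspaces of $\mathbb F_2^k$. The upper bounds use spectral truncation as in \citet{minsker2018} and a cut-norm estimate as in \citet{guedon2016}.

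\subsection{Our contributions}

\begin{enumerate}
\item[(a)] We prove an information-theoretic lower bound for community estimation under a spectral gap, together with an upper bound. For polynomial degrees, and for a range of bounded degrees, they show that the required number of layers has order $\log n/(1-\alpha)$ (\textsection\ref{sec:main}).
\item[(b)] We give a general criterion under which a Gibbs sampler with hidden variables can be imitated by Markov chains on the observed variable alone, with the exact stationary law and a prescribed gap (Lemma~\ref{lem:markov}).
\item[(c)] We show that aggregation may fail to reduce the order of the noise for $\log n$ relaxation times (\textsection\ref{sec:conc}). The time at which communities appear can nevertheless be estimated long before the communities themselves (\textsection\ref{sec:cp}).
\end{enumerate}

\section{Main results}\label{sec:main}

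The parameters $p,\theta,\alpha$ and $T\ge1$ may depend on $n$. Throughout, we assume that
\begin{equation}\label{eq:standing}
0<p\le 1/2,\qquad 0<\theta\le\theta_0<1,\qquad 0<s_0\le s\le s_1<1
\end{equation}
for fixed $\theta_0,s_0,s_1$. In particular $d\ge s_0/2$. The misclustering error of $\hat z\in\{\pm1\}^n$ is the fraction of wrong labels up to a global sign,
\[
\err(\hat z,z):=\frac12\Big(1-\frac{|\hat z\cdot z|}{n}\Big).
\]
An estimator may use $p,\theta,\alpha$ and the entire sequence of layers, with no limit on computation. It does not know the kernel. The optimal risk is
\[
\cR_T(\alpha):=\inf_{\hat z}\ 2^{-n}\sum_{z\in\{\pm1\}^n}\ \sup_{K\in\cK(z,\alpha)}\E_{z,K}\,\err(\hat z,z)\ \le\ \frac12 .
\]

\begin{theorem}\label{thm:main}
Under \eqref{eq:standing}, the following hold as $n\to\infty$.
\begin{enumerate}
\item[(A)] There is a universal constant $c>0$ such that
\[
T\le \frac{c\log(d\log n)}{\log(1/\alpha)}\quad\Longrightarrow\quad \cR_T(\alpha)\to\frac12 .
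\]
\item[(B)] If the two edge probabilities are $a/n$ and $b/n$, with $0<b<a<b+2$ fixed, then there is $c=c(a,b)>0$ such that
\[
T\le \frac{c\log n}{\log(1/\alpha)}\quad\Longrightarrow\quad \cR_T(\alpha)\to\frac12 .
\]
\item[(C)] There is a universal constant $C$ such that, for large $n$,
\[
T\ge\frac{C\log n}{s(1-\alpha)}\quad\Longrightarrow\quad \cR_T(\alpha)\le\frac{160}{s(1-\alpha)T}+\frac2n\to0 .
\]
This bound is achieved by a polynomial-time estimator that does not use $\alpha$.
\item[(D)] For the lazy SBM process, there is an estimator with $\E\,\err(\hat z,z)\le C/\sqrt{s(1-\alpha)T}$ for all $z$ and $T$, where $C$ is universal.
\end{enumerate}
Parts (A) and (B) remain true if only reversible kernels with nonnegative spectrum are allowed.
\end{theorem}

Theorem~\ref{thm:sketch} follows because $\log(1/\alpha)\le(1-\alpha)/\alpha$. The main content is in (A) and (B). Parts (C) and (D) are short consequences of known techniques.

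\begin{remark}
We do not determine the sharp constant in front of $\log n$. When $d=n^{o(1)}$ and (B) does not apply, a gap remains between the lower bound $\log(d\log n)$ and the upper bound $\log n$. The hard kernels are built by a random construction. They show what can be deduced from a spectral gap, and are not proposed as models of real networks.
\end{remark}

\subsection{Two applications}

\subsubsection{Concentration of the aggregated adjacency matrix}\label{sec:conc}

Let $A=\sum_{t\in[T]}A^{(t)}$ and $\bar A=\E A$.

\begin{theorem}\label{thm:conc}
Under the hypotheses of Theorem~\ref{thm:main}(A) or (B), including the bound on $T$, there are labels $z$ and reversible kernels $K\in\cK(z,\alpha)$ such that
\[
\P\Big(\|A-\bar A\|\ge\tfrac12\,T\sqrt{sd}\Big)\to1 .
\]
\end{theorem}

The deviation is therefore at least linear in $T$ in this range. If $d\ge n^\gamma$, $\alpha\ge\alpha_0$, and $T$ takes the largest value allowed, this lower bound has order $\sqrt{Td\log n/(1-\alpha)}$. So the logarithm in a bound of the form given by \citet{chatterjee2022} cannot be removed over the class $\cK(z,\alpha)$, even for dense layers.

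\subsubsection{Changepoint estimation}\label{sec:cp}

Let $\pi_{\ER}$ be the Erd\H{o}s--R\'enyi law with edge probability $p$. For a graph $G$, define the centered edge variables and the signed triangle count \citep[cf.][]{banerjee2018} by
\begin{equation}\label{eq:w}
w_e:=\frac{\theta(G_e-p)}{1-p},\qquad \Delta(G):=\sum_{i<j<k}w_{ij}w_{jk}w_{ik}.
\end{equation}

\begin{theorem}\label{thm:cp}
Let $0\le\tau\le T$. Suppose that $(A^{(t)})_{t\le\tau}$ is a stationary chain with marginal $\pi_{\ER}$ that satisfies the contraction condition of Definition~\ref{def:model}, and that $(A^{(t)})_{t>\tau}$ is a Markov SBM process. The dependence between the two segments is arbitrary. Then, with $C$ universal,
\[
\hat\tau:=T-\frac{\sum_{t\in[T]}\Delta(A^{(t)})}{\binom n3(s/n)^3}
\qquad\text{satisfies}\qquad
\E\Big(\frac{\hat\tau-\tau}{T}\Big)^2\le\frac{C}{s^3(1-\alpha)T}.
\]
\end{theorem}

In the setting of Theorem~\ref{thm:sketch}, suppose that $1\ll(1-\alpha)T\le c\log n$. One can then estimate $\tau/T$ consistently, but in the worst case one cannot label the vertices better than chance. (For the second statement, take the two segments independent.) By Theorem~\ref{thm:main}(D), the lazy process has no such long delay between detecting communities and estimating them.

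\section{Proofs}\label{sec:proofs}

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $|\cdot|$ for the Euclidean norm, and $x=z/\sqrt n$. Unless called universal, constants may depend on $\theta_0,s_0,s_1$, and in part (B) on $a,b$. We always take $n$ large. We need two lemmas, which are proved after Theorem~\ref{thm:main}.

For finitely-valued random variables $(X,Y)$, the \emph{Gibbs sampler} starts with $X_1$ distributed as $X$. It draws $Y_t$ from the law of $Y$ given $X=X_t$, and then $X_{t+1}$ from the law of $X$ given $Y=Y_t$.

\begin{lemma}\label{lem:markov}
Let $\Omega$ be a function of $X$, and let $G$ be a function of $\Omega$. Let $\pi$ be the law of $G$, and let $\cY$ be the support of $Y$. Suppose that, for some $\rho\ge0$ and $0<\delta\le1/100$,
\begin{enumerate}
\item[(i)] $\E\Var\big(\E[f(Y)\mid X]\,\big|\,\Omega\big)\le\rho\,\E f(Y)^2$ for all $f$;
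\item[(ii)] $\Var\big(\E[f(Y)\mid\Omega]\big)\le\delta^2$ for all $f$ with $|f|\le1$;
\item[(iii)] $\P\big(\pi(G)>\delta^5|\cY|^{-2}\big)\le\delta$.
\end{enumerate}
Then there is a random Markov kernel $K$ on the support of $\pi$ with the following two properties. Every realization of $K$ is $\pi$-reversible, and its spectrum on mean-zero functions lies in $[0,\rho+41\sqrt\delta]$. For every $T$, the law of the stationary $K$-chain of length $T$, averaged over $K$, is within total variation distance $4T\sqrt\delta$ of the law of $(G(X_1),\dots,G(X_T))$.
\end{lemma}

Let $\mu_G$ be the posterior law of $z$ given one layer $G\sim\pi_z$, under the uniform prior. Let $\Sigma_G$ be the covariance matrix of $(z_e)_e\in\mathbb R^{\binom n2}$ under $\mu_G$.

\begin{lemma}\label{lem:post}
Let $z$ be uniform and $G\sim\pi_z$. Given $G$, let $z_1,z_2$ be independent samples from $\mu_G$. Then
\[
\text{\rm(a)}\quad \E(z_1\cdot z_2)^{2j}\le C_jn^j\ \text{ for every }j\ge1,
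\qquad\qquad
\text{\rm(b)}\quad \E\|\Sigma_G\|\le Cn^{11/12}.
\]
\end{lemma}

\paragraph{Reductions for (A) and (B).}
Put $L=\log(d\log n)$ in case (A) and $L=\log n$ in case (B). Then $L\to\infty$ and $L\le(1+o(1))\log n$. We will construct random kernels $K_z\in\cK(z,\alpha)$, reversible and with nonnegative spectrum, such that for uniform $z$
\begin{equation}\label{eq:hide}
\sup_{\hat x}\ \E(\hat x\cdot x)^2\to0 .
\end{equation}
The supremum is over all possibly randomized unit-vector functions of the $T$ layers. Taking $\hat x=\hat z/\sqrt n$ then gives $\cR_T(\alpha)\to1/2$.

It suffices to prove \eqref{eq:hide} when
\begin{equation}\label{eq:range}
\alpha\le1/2\qquad\text{and}\qquad T\le c_1L/\log(1/\alpha),
\end{equation}
for some constant $c_1\le1/300$, and then to take $c=c_1/2$. Indeed, suppose that $\alpha>1/2$. Let $K_z$ be the kernels for the parameter $1/2$ and the length $T'=\lfloor c_1L/\log2\rfloor$. The kernel $(2\alpha-1)I+2(1-\alpha)K_z$ lies in $\cK(z,\alpha)$. Its path is an independent time change of a $K_z$-path and uses $1+\mathrm{Bin}(T-1,2(1-\alpha))$ of the states of that path. The binomial has mean at most $c_1L$, so with probability $1-o(1)$ at most $T'$ states are used. Hence \eqref{eq:hide} carries over.

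Assume \eqref{eq:range} and set $\delta=n^{-1/100}$. Since $T\ge1$, we have $\alpha\ge e^{-c_1L}\ge82\sqrt\delta$. Also $T\sqrt\delta\to0$. By Lemma~\ref{lem:markov}, it is therefore enough to define a Gibbs sampler for each $z$ such that
\begin{itemize}
\item $G\sim\pi_z$, and (i)--(iii) hold with $\rho\le\alpha/2$ for all but a fraction $o(1)$ of the $z$;
\item \eqref{eq:hide} holds when the data are $(G(X_t))_{t\le T}$.
\end{itemize}
For the exceptional $z$ we let $K_z$ produce independent layers.

The second requirement will follow from a symmetry. Suppose that $x_i$, $i\in H$, are random unit vectors, each having the same joint law with the data as $x$. Suppose also that $\E(x_i\cdot x_j)^2\le\varepsilon$ for $i\ne j$. Then
\begin{equation}\label{eq:sym}
\E(\hat x\cdot x)^2=\E\frac1{|H|}\sum_{i\in H}(\hat x\cdot x_i)^2
\le\E\Big\|\frac1{|H|}\sum_{i\in H}x_ix_i^\top\Big\|_F\le\Big(\frac1{|H|}+\varepsilon\Big)^{1/2}.
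\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(A)]
Take $c_1=1/300$, $M=\lceil e^{L/20}\rceil$ and $\rho=\alpha/2$. Fix $z$ and let $\Omega=G\sim\pi_z$. Given $G$, draw $z_1,\dots,z_M$ independently from $\mu_G$. Independently of all this, let $S\subset[M]$ contain each index independently with probability $\rho$. Set
\[
X=(G,z_1,\dots,z_M),\qquad Y=\big(S,(z_i)_{i\in S}\big).
\]

\emph{Condition (i).} Given $G$, regard $Y$ as having independent coordinates, the $i$-th being $z_i$ if $i\in S$ and a symbol $*$ otherwise. If $\phi$ is a mean-zero function of this coordinate, its conditional expectation given $z_i$ is $\rho\phi(z_i)+(1-\rho)\phi(*)$. This has variance $\rho^2\Var\phi(z_i)\le\rho\,\E\phi^2$. So, given $G$, the map $f\mapsto\E[f\mid X]$ is a tensor product of operators that preserve constants and means and have norm at most $\sqrt\rho$ on mean-zero functions. The tensor product also has norm at most $\sqrt\rho$ on mean-zero functions, which gives (i).

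\emph{Condition (ii).} Let $|f|\le1$. Averaging over $S$ gives $F(G):=\E[f(Y)\mid G]=\int\tilde f\,d\mu_G^{\otimes M}$, where $|\tilde f|\le1$ and $\tilde f$ does not depend on $G$. Let $G^e$ be $G$ with the pair $e$ flipped. By the Efron--Stein inequality,
\begin{equation}\label{eq:ES}
\Var F\le2p\ \E_{\pi_z}\sum_e\big(F(G^e)-F(G)\big)^2 .
\end{equation}
With $w_e$ as in \eqref{eq:w}, we have $|w_e|\le\theta$ and
\begin{equation}\label{eq:LR}
\frac{\pi_\sigma(G)}{\pi_{\ER}(G)}=\prod_e(1+w_e\sigma_e),\qquad\sigma\in\{\pm1\}^n .
\end{equation}
Thus $\mu_{G^e}(\sigma)/\mu_G(\sigma)$ depends only on $\sigma_e$, has $\mu_G$-mean one, and takes two values whose ratio is at most $(\frac{1+\theta}{1-\theta})^2$. It therefore equals $1+\xi_e(\sigma)$, where
\[
\xi_e(\sigma)=c_e\,(\sigma_e-\E_{\mu_G}\sigma_e),\qquad|c_e|\le C\theta .
\]
It follows that $F(G^e)-F(G)$ is the inner product in $L^2(\mu_G^{\otimes M})$ of $\tilde f$ with $\prod_{i\le M}(1+\xi_e(z_i))-1$. The sum in \eqref{eq:ES} is at most the norm of the Gram matrix of these functions.

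Put $\Gamma_{ee'}=c_ec_{e'}\Sigma_G(e,e')$. The Gram matrix has entries $(1+\Gamma_{ee'})^M-1$, so it equals $\sum_{j\ge1}\binom Mj\Gamma^{\circ j}$, where $\circ$ is the entrywise product. Since $\Gamma$ is positive semidefinite, Schur's inequality gives $\|\Gamma^{\circ j}\|\le(\max_e\Gamma_{ee})^{j-1}\|\Gamma\|$. Hence
\[
\Var F\le Cp\theta^2M\,e^{CM\theta^2}\ \E_{\pi_z}\|\Sigma_G\| .
\]
Here $p\theta^2\le1/n$, $M\le n^{1/20+o(1)}$, and $M\theta^2\le M/d\le C(\log n)^{1/20}$. By Lemma~\ref{lem:post}(b) and Markov's inequality, $\E_{\pi_z}\|\Sigma_G\|\le n^{0.92}$ for all but a fraction $o(1)$ of the $z$. For these $z$ we get $\Var F\le n^{-0.03+o(1)}\le\delta^2$.

\emph{Condition (iii).} We have $|\cY|\le(2^n+1)^M\le e^{nM}$, so $\delta^5|\cY|^{-2}\ge e^{-3nM}$. If $d\ge\sqrt n$, every graph has mass at most $(1-(1-\theta_0)p)^{\binom n2}\le e^{-c'nd}$, and $M=o(d)$. If $d<\sqrt n$, Chernoff's bound shows that $G$ has at least a constant times $nd$ edges, except with exponentially small probability. Each edge contributes a factor at most $2/\sqrt n$ to $\pi_z(G)$, so
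\begin{equation}\label{eq:atoms}
\P\big(\pi_z(G)>e^{-c'nd\log n}\big)\le e^{-c'n}
\end{equation}
for some $c'>0$. Since $M=o(d\log n)$, condition (iii) holds in both cases.

\emph{Symmetry.} Now let $z_0=z$ be uniform. Given $G$, the vectors $z_0,z_1,\dots,z_M$ are independent samples from $\mu_G$. So the law $\mathbf R$ of $(G,z_0,\dots,z_M)$ is invariant under permutations of the indices $0,\dots,M$.

The sets $S_1,\dots,S_{T-1}$ used by the sampler are independent copies of $S$. Condition on them. The process then starts from $\mathbf R$, and step $t$ resamples from $\mathbf R$ given the coordinates in $\{0\}\cup S_t$. Let $H=\{0\}\cup\bigcap_{t<T}S_t$. For $i\in H$, exchanging the indices $0$ and $i$ preserves the initial law, commutes with every transition, and leaves the graphs unchanged. Hence $z_i$ and $z_0$ have the same joint law with the data.

By Lemma~\ref{lem:post}(a), inequality \eqref{eq:sym} applies conditionally with $\varepsilon=C/n$. Finally, $|H|-1\sim\mathrm{Bin}(M,\rho^{T-1})$. Since $\rho\ge\alpha^2$, its mean is at least $e^{L/20-2c_1L}\to\infty$. This proves \eqref{eq:hide}.
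\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(B)]
A bounded-degree graph can store only about $\log n$ independent decoys. We therefore let $k\asymp\log n$ of them generate a group of $2^k$ decoys.

Let $r=(a-b)/(n-b)$. Given $z$, let the graph $\omega$ contain each pair with $z_e=1$ independently with probability $r$, and no other pair. Let $\omega'$ be an independent Erd\H{o}s--R\'enyi graph with edge probability $b/n$. Put $\Omega=(\omega,\omega')$ and $G=\omega\cup\omega'$, so that $G\sim\pi_z$. A \emph{coloring} is a sign vector that is constant on each component of $\omega$.

Fix $\varepsilon_0>0$ with $(1+\varepsilon_0)(a-b)<2$, and call $z$ \emph{balanced} if $|\sum_uz(u)|\le\varepsilon_0n$. All but a fraction $o(1)$ of the $z$ are balanced. For these $z$, the graph $\omega$ is a disjoint union of two subcritical Erd\H{o}s--R\'enyi graphs. Its component sizes have exponential tails, so the largest size $m(\omega)$ satisfies $\E\,m(\omega)^2\le C\log^2n$.

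Let $k=\lfloor c_2\log n\rfloor$, where $c_2=c_2(a,b)\le1$ is small, and take $c_1=\min(c_2/10,1/300)$. Given $\Omega$, let $z_1,\dots,z_k$ be independent uniform colorings. For $v\in\mathbb F_2^k$, write $z^v=\prod_iz_i^{v_i}$, with entrywise products. Let $V$ be an independent uniform subspace of $\mathbb F_2^k$ of codimension $j=\lceil\log_2(2/\alpha)\rceil$, and put $\rho=2^{-j}\le\alpha/2$. Since $j\le5\log(1/\alpha)$, condition \eqref{eq:range} gives $jT\le\frac12c_2\log n$. Set
\[
X=(\Omega,z_1,\dots,z_k),\qquad Y=\big(V,(z^v)_{v\in V}\big).
\]

\emph{Condition (i).} Given $\Omega$, the functions of $(z_1,\dots,z_k)$ have an orthonormal basis consisting of the characters $\chi=\prod_Bz^{v_B}(B)$. Here $B$ runs over the components of $\omega$ and $v_B\in\mathbb F_2^k$. For fixed $V$, the function $f(Y)$ has a nonzero coefficient $\hat f_V(\chi)$ only if all the $v_B$ lie in $V$. For $\chi\neq1$ this event has probability at most $2^{-j}$. By Cauchy--Schwarz, $(\E_V\hat f_V(\chi))^2\le2^{-j}\E_V\hat f_V(\chi)^2$. Summing over $\chi\ne1$ gives (i).

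\emph{Condition (ii).} As before, $F(\omega):=\E[f(Y)\mid\Omega]$ is the conditional mean of a fixed function $\tilde f(z_1,\dots,z_k)$ with $|\tilde f|\le1$. The Efron--Stein inequality gives
\[
\Var F\le r\,\E\sum_{e:\,z_e=1}\big(F(\omega\cup e)-F(\omega)\big)^2 .
\]
The increment vanishes if $e$ lies within a component. If $e$ joins the components $B\ne B'$, the increment is the inner product of $\tilde f$ with
\[
\prod_{i\le k}\big(1+z_i(B)z_i(B')\big)-1=\sum_{v\ne0}z^v(B)z^v(B').
\]
These functions have squared norm $2^k-1$ and are orthogonal for distinct pairs $\{B,B'\}$. Each pair is joined by at most $m(\omega)^2$ choices of $e$. So for balanced $z$ we have $\Var F\le C2^k(\log n)^2/n\le\delta^2$.

\emph{Condition (iii).} Here $|\cY|\le2^{k^2+nk}\le e^{nk}$, so \eqref{eq:atoms} gives (iii) if $c_2$ is small enough.

\emph{Symmetry.} Draw $z_0=z$ from the prior
\[
\mathbf Q(z)\ \propto\ (1-r)^{-\#\{e:\,z_e=1\}}\ \propto\ \exp\Big(\frac{J}{2n}\Big(\sum_uz(u)\Big)^2\Big),\qquad J=-\frac n2\log(1-r)\to\frac{a-b}2<1 .
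\]
By Hoeffding's inequality, the exponential has bounded mean under the uniform law, and $z$ is balanced with $\mathbf Q$-probability $1-o(1)$. The first fact gives $2^{-n}\le C\mathbf Q(z)$, so it suffices to prove \eqref{eq:hide} under $\mathbf Q$.

The joint mass of $(z,\omega)$ is proportional to $(r/(1-r))^{|\omega|}$ if $z$ is a coloring of $\omega$, and is zero otherwise. Given $\Omega$, the vectors $z_0,\dots,z_k$ are therefore independent uniform colorings. Let $\mathbf R$ be their joint law with $\Omega$.

Condition on the subspaces $V_1,\dots,V_{T-1}$ used by the sampler, and let $H$ be their intersection. Then $|H|\ge2^{k-jT}\to\infty$. Step $t$ resamples from $\mathbf R$ given $z_0$ and $(z^v)_{v\in V_t}$. For $v\in H$, the substitution $z_0\mapsto z_0z^v$ preserves $\mathbf R$ and each of these conditioning $\sigma$-fields, and leaves the graphs unchanged. So $z_0z^v$ and $z_0$ have the same joint law with the data. Given the initial $\Omega$, the vectors $z_0z^v$, $v\in H$, are pairwise independent uniform colorings. Thus \eqref{eq:sym} applies with $\varepsilon=\E\sum_B|B|^2/n^2\le\E\,m(\omega)/n\to0$.
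\end{proof}

For the upper bounds, put $N=(1-\alpha)T$ and $\beta=\sqrt s$. Summing covariances gives
\begin{equation}\label{eq:var}
\Var\Big(\frac1T\sum_tf(A^{(t)})\Big)\le\frac2N\Var f(A^{(1)})
\end{equation}
for every $f$. Define the standardized layers
\[
U_t=\frac{A^{(t)}-p(\mathbf 1\mathbf 1^\top-I)}{\sqrt{np(1-p)}} .
\]
Their entries have variance at most $4/n$. Moreover $\E U_t=\beta(xx^\top-I/n)$ and $\E U_t^2\pre5I$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(C)]
We use the matrix Bernstein inequality of \citet{neeman2024} in the following form. Let $F$ be a function of the state with values in symmetric $n\times n$ matrices, with $\E F=0$, $\|F\|\le R'$ and $\|\E F^2\|\le\sigma^2$. Then, with $c>0$ universal,
\[
\P\Big(\Big\|\sum_tF(A^{(t)})\Big\|\ge u\Big)\le2n^2\exp\Big(-\frac{c(1-\alpha)u^2}{T\sigma^2+R'u}\Big).
\]
Let $\psi$ truncate eigenvalues to $[-R,R]$, where $R=1000/\beta$. Let $\hat x$ be a top unit eigenvector of $\hat Q=T^{-1}\sum_t\psi(U_t)$, and let $\hat z$ be its sign vector. We may assume that both communities have at least $n/4$ vertices, since the other $z$ form an exponentially small fraction.

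Let $Q=\E\hat Q$. Since $|\psi(u)-u|\le u^2/R$, we have $\|Q-\beta xx^\top\|\le5/R+\beta/n\le\beta/100$. So $Q$ has a simple top eigenvalue $\lambda\ge0.99\beta$, and its other eigenvalues are at most $0.01\beta$. By the Davis--Kahan theorem, its top unit eigenvector $x'$ can be chosen with $|x'-x|\le0.03$. The matrix $Q$ is invariant under permutations within communities, so $x'$ is constant on each community. Hence $z(u)x'(u)\ge0.9/\sqrt n$ for every $u$.

If $sN\ge C\log n$ with $C$ large, the Bernstein inequality gives $\|\hat Q-Q\|\le\beta/4$ with probability at least $1-1/n$. On this event, all eigenvalues of $\hat Q$ except the top one are at most $0.26\beta$. Therefore
\[
|(\hat Q-Q)x'|=|(\hat Q-\lambda I)x'|\ge\tfrac\beta2\sin\angle(\hat x,x').
\]
Also $\err(\hat z,z)\le2\min_\pm|\hat x\pm x'|^2\le4\sin^2\angle(\hat x,x')$. Applying \eqref{eq:var} to each coordinate gives $\E|(\hat Q-Q)x'|^2\le10/N$. Thus $\E\,\err(\hat z,z)\le160/(sN)+1/n$.
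\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(D)]
Let $\bar U=T^{-1}\sum_tU_t$ and $W=\bar U-\E\bar U$, and let $\hat z$ maximize $\sigma^\top\bar U\sigma$ over $\sigma\in\{\pm1\}^n$. Comparison with $\sigma=z$ gives
\[
\beta n\big(1-(\hat z\cdot z/n)^2\big)\le2\max_\sigma|\sigma^\top W\sigma| .
\]
For the lazy process, the entries of $W$ above the diagonal are independent, with variance at most $8/(nN)$. Symmetrization and the sub-Gaussian maximal inequality give $\E\max_\sigma|\sigma^\top W\sigma|\le C\sqrt n\,\E\|W\|_F\le C'n/\sqrt N$. The claim follows because $\err(\hat z,z)\le1-(\hat z\cdot z/n)^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:markov}]
Let $\nu$ be the law of $Y$, and put $m=\delta^5|\cY|^{-2}$ and $\eta=\sqrt\delta$.

\emph{Step 1: from bounded functions to $L^2$.} The little Grothendieck theorem \citep[\textsection5]{pisier2012} states the following. If a linear map $\mathcal T$ from $\ell_\infty(\cY)$ to a Hilbert space has norm at most $\delta$, then there is a probability measure $\varpi$ on $\cY$ such that $\|\mathcal Tf\|^2\le2\delta^2\sum_y\varpi(y)f(y)^2$ for all $f$. By (ii), this applies to $\mathcal Tf=\E[f(Y)\mid\Omega]-\E f(Y)$.

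Call $y$ \emph{good} if $\varpi(y)\le\nu(y)/\delta$ and $\nu(y)\ge\delta/|\cY|$. The other $y$ have total $\nu$-mass at most $2\delta$. If $f$ is supported on the good $y$ and $\E f(Y)=0$, then (i) and the law of total variance give
\begin{equation}\label{eq:L2}
\E\big(\E[f(Y)\mid X]\big)^2\le(\rho+2\delta)\,\E f(Y)^2 .
\end{equation}

\emph{Step 2: encoding $X$ in $G$.} Call $g$ \emph{good} if $\pi(g)\le m$. Independently for each $g$, draw $X(g)$ from the law of $X$ given $G=g$. This table is the only randomness in $K$. Define
\begin{gather*}
h(g,y)=\mathbf 1\{g,y\text{ good}\}\ \P\big(Y=y\mid X=X(g)\big),\\
\hat\nu(y)=\sum_g\pi(g)h(g,y),\qquad \kappa(g,g')=\sum_y\frac{h(g,y)h(g',y)}{\nu(y)} .
\end{gather*}
The operator on $L^2(\pi)$ with kernel $\kappa$ is positive semidefinite. It has the same nonzero eigenvalues as the matrix
\[
\Xi=\sum_g\pi(g)\,b_gb_g^\top,\qquad b_g(y)=h(g,y)/\sqrt{\nu(y)} .
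\]
The quadratic form of $\E\,\Xi$ at the vector $(\sqrt{\nu(y)}f(y))_y$ is at most $\E(\E[f(Y)\mathbf 1\{Y\text{ good}\}\mid X])^2$. By \eqref{eq:L2} and the min--max principle, its second eigenvalue satisfies $\lambda_2(\E\,\Xi)\le\rho+2\delta$.

The summands indexed by $g$ are independent, vanish unless $\pi(g)\le m$, and satisfy $|b_g|^2\le|\cY|/\delta$. Consequently
\[
\E\|\Xi-\E\,\Xi\|_F^2\le\frac{m|\cY|^2}{\delta^2}=\delta^3,\qquad\Var\hat\nu(y)\le m\nu(y),\qquad\Var\sum_y\hat\nu(y)\le m .
\]
Also $\E\hat\nu(y)\le\nu(y)$, and $\E\sum_y\hat\nu(y)\ge1-3\delta$ by (iii). Let $\cE$ be the event that
\[
\lambda_2(\Xi)\le\rho+3\delta,\qquad\hat\nu(y)\le(1+\delta)\nu(y)\text{ for all }y,\qquad\sum_y\hat\nu(y)\ge1-4\delta .
\]
Chebyshev's inequality and a union bound over the good $y$ give $\P(\cE^c)\le\delta+\delta^2+\delta^3\le2\delta$.

\emph{Step 3: completing $\kappa$ to a Markov kernel.} Off $\cE$, put $K(g,g')=\pi(g')$. On $\cE$, the function
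\[
u(g):=\sum_{g'}\kappa(g,g')\pi(g')=\sum_yh(g,y)\frac{\hat\nu(y)}{\nu(y)}
\]
satisfies $0\le u\le1+\delta$ and $\E_\pi u=\sum_y\hat\nu(y)^2/\nu(y)\ge(\sum_y\hat\nu(y))^2\ge1-8\delta$. Let $\zeta=1-(1-\eta)u$. It is the sum of the constant $1-(1-\eta)(1+\delta)\in[\eta/2,\eta]$ and a $[0,1]$-valued function of mean at most $9\delta$. Hence
\[
\eta/2\le\E_\pi\zeta\le2\eta,\qquad\E_\pi\zeta^2\le20\delta .
\]
Define
\[
K(g,g')=\pi(g')\Big[(1-\eta)\kappa(g,g')+\frac{\zeta(g)\zeta(g')}{\E_\pi\zeta}\Big].
\]
This is a $\pi$-reversible, positive semidefinite Markov kernel. Its rank-one part has norm $\E_\pi\zeta^2/\E_\pi\zeta\le40\eta$. By Weyl's inequality, $\lambda_2(K)\le\rho+3\delta+40\eta\le\rho+41\eta$.

\emph{Step 4: comparing the paths.} For distinct $g_1,\dots,g_T$, let
\[
\mathfrak m(g_1,\dots,g_T)=\E\Big[\mathbf 1_{\cE}\prod_{t\le T}\pi(g_t)\prod_{t<T}(1-\eta)\kappa(g_t,g_{t+1})\Big],
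\]
and let $\mathfrak m=0$ on all other sequences. The averaged law of the $K$-chain dominates $\mathfrak m$. Since the $X(g_t)$ are independent, $\mathfrak m(g_1,\dots,g_T)$ is also at most
\[
\sum_{\substack{\mathsf x_1,\dots,\mathsf x_T\\ G(\mathsf x_t)=g_t}}\ \sum_{y_1,\dots,y_{T-1}}\ \prod_{t\le T}\P(X=\mathsf x_t)\prod_{t<T}\frac{\P(y_t\mid \mathsf x_t)\,\P(y_t\mid \mathsf x_{t+1})}{\nu(y_t)} .
\]
By Bayes' rule, this is the probability that the Gibbs sampler produces $g_1,\dots,g_T$. So both laws dominate $\mathfrak m$, and their distance is at most one minus the total mass of $\mathfrak m$.

On $\cE$, a given step of the stationary $K$-chain uses the rank-one part with probability $\E_\pi\zeta\le2\eta$. Since $\kappa(g,g')\pi(g')\le m|\cY|/\delta\le\delta^4$, the step uses $\kappa$ to reach an earlier state with probability at most $T\delta^4$. The missing mass is therefore at most $2\delta+2T\eta+T^2\delta^4$. This is at most $4T\eta$ if $T\eta\le1$, and otherwise there is nothing to prove.
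\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:post}]
Let $\langle\cdot\rangle$ denote the average over independent samples $z_1,z_2,\dots$ from $\mu_G$. For a finite index set $I$, define the overlap $q_I=\sum_u\prod_{i\in I}z_i(u)$. Under $\pi_{\ER}$, the variables $w_e$ are independent and centered. Their moments $m_j=\E_{\ER}w_e^j$ satisfy $m_2=s/n$ and $|m_j|\le s/n$ for $j\ge2$.

\medskip\noindent\textbf{(a).} Let $Z$ be the average of \eqref{eq:LR} over uniform $\sigma$. This is the density of $G$ with respect to $\pi_{\ER}$. Let $\sigma,\sigma'$ be independent and uniform, and put $q=\sigma\cdot\sigma'$. Then
\[
\big(\E q_{12}^{2j}\big)^2\le\E_{\ER}\big[Z^2\langle q_{12}^{4j}\rangle\big]
=\E\Big[q^{4j}\prod_e\Big(1+\frac sn\sigma_e\sigma'_e\Big)\Big]
\le\E\big[q^{4j}e^{sq^2/(2n)}\big]\le C_jn^{2j}.
\]
The last step uses Hoeffding's inequality and $s\le s_1<1$. This proves (a).

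For $|I|\ge2$ we also have
\[
\langle q_I^{2j}\rangle=\sum_{u_1,\dots,u_{2j}}\langle z_1(u_1)\cdots z_1(u_{2j})\rangle^{|I|}\le\langle q_{12}^{2j}\rangle .
\]
So all these overlaps are $O(\sqrt n)$ in every $L^r$ with $r<\infty$. The same holds for the model on $n-1$ vertices with the same $p$ and $\theta$.

\medskip\noindent\textbf{(b).} \emph{Step 1: removing one vertex.} Take six samples and write $z_i=(\sigma_i,\epsilon_i)$, where $\epsilon_i=z_i(n)$. Put $\epsilon_I=\prod_{i\in I}\epsilon_i$ and $q_I^-=q_I-\epsilon_I$, and let $G^-$ be the graph induced on $[n-1]$. Let $\P^-$ be the law under which $(G^-,\sigma_1,\dots,\sigma_6)$ follows the model on $n-1$ vertices and the $\epsilon_i$ are independent uniform signs. Write $\langle\cdot\rangle_-$ for the posterior average in that model. That posterior is invariant under $\sigma\mapsto-\sigma$. Set
\[
\ell(\sigma)=\prod_{u<n}\big(1+w_{un}\sigma(u)\big),\qquad D=\langle\ell(\sigma)\rangle_-,\qquad\Lambda=\prod_{i\le6}\ell(\epsilon_i\sigma_i).
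\]
By \eqref{eq:LR}, we have $Z=Z^-D$ and $\mu_G(\sigma,\epsilon)=\mu_{G^-}(\sigma)\ell(\epsilon\sigma)/(2D)$, where $Z^-$ is the analogue of $Z$ for $G^-$. The true law of $(G^-,(\sigma_i,\epsilon_i)_{i\le6})$ therefore has density
\[
\Psi=\E_w[\Lambda D^{-5}]
\]
with respect to $\P^-$, where $\E_w$ integrates the variables $w_{un}$ under $\pi_{\ER}$. We claim that
\begin{equation}\label{eq:cavity}
\Psi=1+\sum_{I\subset[6],\,|I|\ge2}m_{|I|}\,\epsilon_I\,q_I^-+O(n^{-3/4}).
\end{equation}
In this step, $O(n^{-\gamma})$ denotes a bound in every $L^r(\P^-)$ with $r<\infty$.

For $k\le7$ sign vectors $\tau_1,\dots,\tau_k$, independence gives
\[
\E_w\prod_{i\le k}\ell(\tau_i)=\prod_{u<n}(1+t_u),\qquad t_u=\sum_{I\subset[k],\,|I|\ge2}m_{|I|}\prod_{i\in I}\tau_i(u).
\]
Since $|t_u|\le2^7/n$, the product differs from $1+\sum_ut_u$ by at most $C((\sum_ut_u)^2+1/n)$. When the $\tau_i$ are posterior samples up to sign, this error is $O(n^{-1})$ by part (a). We apply this expansion three times.
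\begin{itemize}
\item With $k=6$, it shows that $\E_w\Lambda$ equals the explicit terms of \eqref{eq:cavity} up to $O(n^{-1})$.
\item With a seventh sample averaged under $\langle\cdot\rangle_-$, the terms with $7\in I$ are odd in that sample and vanish. Hence $\E_w[\Lambda(D-1)]=O(n^{-1})$.
\item With two averaged samples, it gives $\E_wD^2=1+O(n^{-1})$ in the same way. Since $\E_wD=1$, we get $\E_w(D-1)^2=O(n^{-1})$.
\end{itemize}
As $|w_e|\le\theta_0<1$, we have $\E_w\ell(\sigma)^r\le(1+C_r/n)^n\le e^{C_r}$ for every real $r$. By the H\"older and Jensen inequalities, $\Lambda$ and $D^{-1}$ have bounded $\E_w$-moments of every order. For all $D>0$,
\[
|D^{-5}-1+5(D-1)|\le C|D-1|^{3/2}(1+D^{-5}).
\]
H\"older's inequality with exponents $4/3$ and $4$ now gives
\[
\big|\Psi-\E_w\Lambda+5\E_w[\Lambda(D-1)]\big|\le C\big(\E_w(D-1)^2\big)^{3/4}=O(n^{-3/4}),
\]
which proves \eqref{eq:cavity}.

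Let $\Phi$ be a monomial of degree $k$ in the pair overlaps $q^-_J$, and let $|I|\ge2$. By \eqref{eq:cavity} and the orthogonality of the $\epsilon_I$ under $\P^-$,
\begin{equation}\label{eq:ibp}
\begin{aligned}
\E\Phi&=\E^-\Phi+O(n^{k/2-3/4}),\\
\E[\epsilon_I\Phi]&=m_{|I|}\,\E^-[q_I^-\Phi]+O(n^{k/2-3/4})=O(n^{k/2-1/2}).
\end{aligned}
\end{equation}

\emph{Step 2: a recursion for moments.} Let $I\subset[6]$ be a pair. Let $F$ be a product of $j\le2$ factors $q_J^2$, where each $J$ is a pair different from $I$. By symmetry among the vertices,
\[
\E[q_I^2F]=n\,\E[\epsilon_Iq_IF]=n\,\E F+n\,\E[\epsilon_Iq_I^-F].
\]
In the last term, substitute $q_J=q_J^-+\epsilon_J$ and expand $F$. The terms of $F$ of degree at most $2j-2$ in the $q_J^-$ contribute $O(n^{j+1/2})$, by (a). Each term of degree $2j-1$ produces a factor $\epsilon_I\epsilon_J=\epsilon_{I\triangle J}$ with $|I\triangle J|\ge2$, so by \eqref{eq:ibp} it also contributes $O(n^{j+1/2})$. The leading term $F^-$ contributes
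\[
s\,\E^-[(q_I^-)^2F^-]+O(n^{j+3/4})=s\,\E[q_I^2F]+O(n^{j+3/4}),
\]
again by \eqref{eq:ibp} and (a). Thus $(1-s)\E[q_I^2F]=n\,\E F+O(n^{j+3/4})$. Applying this with $j=0,1,2$ gives, for any three distinct pairs $I,J,J'$,
\begin{equation}\label{eq:three}
\E\big[q_I^2q_J^2q_{J'}^2\big]=\Big(\frac n{1-s}\Big)^3+O(n^{11/4}).
\end{equation}

\emph{Step 3: cancellation.} For $i=1,2,3$, let $v_i=((z_{2i-1})_e-(z_{2i})_e)_e$. Then $\Sigma_G=\frac12\langle v_iv_i^\top\rangle$, and so
\[
\tr\Sigma_G^3=\tfrac18\big\langle(v_1\cdot v_2)(v_2\cdot v_3)(v_3\cdot v_1)\big\rangle .
\]
We have $v_1\cdot v_2=\frac12(q_{13}^2-q_{14}^2-q_{23}^2+q_{24}^2)$, and similarly for the other two factors. The expected product is a multiple of a signed sum of $64$ terms of the form \eqref{eq:three}, and the signs add up to zero. Hence $\E\tr\Sigma_G^3=O(n^{11/4})$. Since $\Sigma_G$ is positive semidefinite, $\E\|\Sigma_G\|\le(\E\tr\Sigma_G^3)^{1/3}\le Cn^{11/12}$.
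\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
Let $\bar U=T^{-1}\sum_tU_t$ and $W=\bar U-\E\bar U$, and let $\hat x$ be a top unit eigenvector of $\bar U$. By \eqref{eq:hide}, there are a choice of $z$ and a realization of $K_z$ for which $\E(\hat x\cdot x)^2\to0$. The inequality $\hat x^\top\bar U\hat x\ge x^\top\bar Ux$ gives
\[
\|W\|\ge\beta\big(1-(\hat x\cdot x)^2\big)+x^\top Wx .
\]
Since $\E(x^\top Wx)^2\le\Var(x^\top U_1x)\le8/n$, we get $\|W\|\ge\beta-o(1)$ with probability tending to one. The claim follows from $A-\bar A=T\sqrt{d(1-p)}\,W$ and $p\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cp}]
Under $\pi_z$, we have $\E w_e=(s/n)z_e$ and $\Var w_e\le4s/n$. The product of the $z_e$ around a triangle is one, so $\E\Delta=\binom n3(s/n)^3$. Expanding $\Delta$ into orthogonal terms of degrees three, two and one in the variables $w_e-\E w_e$ gives
\[
\Var\Delta\le C\big[n^3(s/n)^3+n^3(s/n)^4+n^4(s/n)^5\big]\le C's^3 .
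\]
Under $\pi_{\ER}$, the mean of $\Delta$ is zero and its variance is at most $s^3$. Hence $\hat\tau$ is unbiased. Applying \eqref{eq:var} to each segment shows that $\sum_t\Delta(A^{(t)})$ has variance at most $Cs^3T/(1-\alpha)$. Dividing by $T^2\binom n3^2(s/n)^6$ completes the proof.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Avrachenkov et~al.(2020)]{avrachenkov2020}
Avrachenkov, K., Dreveton, M., and Leskel\"a, L. (2020). Community recovery in non-binary and temporal stochastic block models. arXiv:2008.04790.

\bibitem[Banerjee(2018)]{banerjee2018}
Banerjee, D. (2018). Contiguity and non-reconstruction results for planted partition models: the dense case. \emph{Electron. J. Probab.}, 23.

\bibitem[Barucca et~al.(2018)]{barucca2018}
Barucca, P., Lillo, F., Mazzarisi, P., and Tantari, D. (2018). Disentangling group and link persistence in dynamic stochastic block models. \emph{J. Stat. Mech.} arXiv:1701.05804.

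\bibitem[Camilli et~al.(2023)]{camilli2023}
Camilli, F., Contucci, P., and Mingione, E. (2023). Central limit theorem for the overlaps on the Nishimori line. arXiv:2305.19943.

\bibitem[Chatterjee et~al.(2022)]{chatterjee2022}
Chatterjee, S., Chatterjee, S., Mukherjee, S.~S., Nath, A., and Bhattacharyya, S. (2022). Concentration inequalities for correlated network-valued processes with applications to community estimation and changepoint analysis. arXiv:2208.01365.

\bibitem[Deshpande et~al.(2017)]{deshpande2017}
Deshpande, Y., Abbe, E., and Montanari, A. (2017). Asymptotic mutual information for the balanced binary stochastic block model. \emph{Inf. Inference}, 6.

\bibitem[Edwards and Sokal(1988)]{edwards1988}
Edwards, R.~G. and Sokal, A.~D. (1988). Generalization of the Fortuin--Kasteleyn--Swendsen--Wang representation and Monte Carlo algorithm. \emph{Phys. Rev. D}, 38.

\bibitem[Garg et~al.(2018)]{garg2018}
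Garg, A., Lee, Y.~T., Song, Z., and Srivastava, N. (2018). A matrix expander Chernoff bound. In \emph{Proc. STOC}.

\bibitem[Ghasemian et~al.(2016)]{ghasemian2016}
Ghasemian, A., Zhang, P., Clauset, A., Moore, C., and Peel, L. (2016). Detectability thresholds and optimal algorithms for community structure in dynamic networks. \emph{Phys. Rev. X}, 6.

\bibitem[Gu\'edon and Vershynin(2016)]{guedon2016}
Gu\'edon, O. and Vershynin, R. (2016). Community detection in sparse networks via Grothendieck's inequality. \emph{Probab. Theory Related Fields}, 165.

\bibitem[Guerra and Toninelli(2002)]{guerra2002}
Guerra, F. and Toninelli, F.~L. (2002). Central limit theorem for fluctuations in the high temperature region of the Sherrington--Kirkpatrick spin glass model. \emph{J. Math. Phys.}, 43.

\bibitem[Le et~al.(2017)]{le2017}
Le, C.~M., Levina, E., and Vershynin, R. (2017). Concentration and regularization of random graphs. \emph{Random Structures Algorithms}, 51.

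\bibitem[Liu et~al.(1994)]{liu1994}
Liu, J.~S., Wong, W.~H., and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. \emph{Biometrika}, 81.

\bibitem[Massouli\'e(2014)]{massoulie2014}
Massouli\'e, L. (2014). Community detection thresholds and the weak Ramanujan property. In \emph{Proc. STOC}.

\bibitem[Minsker(2018)]{minsker2018}
Minsker, S. (2018). Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. \emph{Ann. Statist.}, 46.

\bibitem[Moitra et~al.(2016)]{moitra2016}
Moitra, A., Perry, W., and Wein, A.~S. (2016). How robust are reconstruction thresholds for community detection? In \emph{Proc. STOC}.

\bibitem[Mossel et~al.(2015)]{mossel2015}
Mossel, E., Neeman, J., and Sly, A. (2015). Reconstruction and estimation in the planted partition model. \emph{Probab. Theory Related Fields}, 162.

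\bibitem[Mossel et~al.(2018)]{mossel2018}
Mossel, E., Neeman, J., and Sly, A. (2018). A proof of the block model threshold conjecture. \emph{Combinatorica}, 38.

\bibitem[Nagaraj et~al.(2020)]{nagaraj2020}
Nagaraj, D., Wu, X., Bresler, G., Jain, P., and Netrapalli, P. (2020). Least squares regression with Markovian data: fundamental limits and algorithms. In \emph{Proc. NeurIPS}.

\bibitem[Neeman et~al.(2024)]{neeman2024}
Neeman, J., Shi, B., and Ward, R. (2024). Concentration inequalities for sums of Markov-dependent random matrices. \emph{Inf. Inference}, 13.

\bibitem[Pisier(2012)]{pisier2012}
Pisier, G. (2012). Grothendieck's theorem, past and present. \emph{Bull. Amer. Math. Soc.}, 49.

\bibitem[Van~Werde and Sanders(2023)]{vanwerde2023}
Van~Werde, A. and Sanders, J. (2023). Sharp concentration for sums of matrices with Markovian dependence through universality. arXiv:2307.11632.

\end{thebibliography}

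\end{document}
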